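\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\epf}{\hfill$\square$}

\title{Efficient Liquidation of a Distressed Firm:\\ Recovery Plans and the Cost of Random Liquidation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distressed firm may be wound up at a hard threshold, after a grace period, at a surplus-dependent hazard rate, or by any other rule based on its history. We determine which rules are efficient among all those that start afresh with each episode of distress. The criteria are how early firms recover and how long they spend, on average, at each level of distress. For a non-degenerate diffusion surplus, possibly with downward jumps at a bounded rate, the efficient rules are exactly the \emph{recovery plans}: liquidate when the surplus falls to a deterministic non-decreasing function of the time spent in proceedings. Every other rule is strictly dominated by such a plan.

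We then let shareholders choose dividends optimally, in the diffusion model with the usual growth condition. Every reduced-form regime with a non-zero hazard and a dividend barrier above the distress level is Pareto dominated by a deterministic rule combined with a dividend restriction. The expected survival time and the law of the surplus at liquidation stay the same, and shareholder value strictly rises. For a given dividend barrier and a given law of that surplus, the gain is at most a factor of two, and this is sharp. Finally, if the drift is non-decreasing and the creditors' loss is positive and linear in the deficit, recovery plans also dominate all other rules of our class in shareholder value, expected survival time and loss rate jointly.
\end{abstract}

\section{Introduction}\label{introduction}

\subsection{Background and motivation}

Insolvency law gives a distressed firm time to recover, and must say when that time is up. Risk theory offers several answers. Classical ruin closes the firm at a fixed level. Parisian ruin closes it after a grace period. The reduced-form, or Omega, model closes it at random, at a rate that depends on the surplus.

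\citet{AWZ} treat this choice as a question of regulatory design. Their firm pays dividends optimally, subject to a solvency restriction and a liquidation hazard. They measure shareholder value by expected discounted dividends and stability by the expected survival time. In numerical examples they find that forbearance and a dividend restriction, used together, can raise both.

This leaves the design problem itself open. The comparison covers a few hazard functions, whereas a court or supervisor can use the whole history of the distress. It also omits the creditors, who bear the deficits that forbearance permits. Two questions follow.
\begin{itemize}
\item Among all ways of resolving distress, which are efficient?
\item When creditors are protected, can liquidation at a hazard rate be efficient, and how much can it cost?
\end{itemize}

The answers rest on two observations. First, two firms with the same surplus have the same prospects. If one must be closed, the choice affects no undiscounted total. But keeping the firm that entered proceedings more recently shortens the proceedings that end in recovery. Each surplus level should therefore have a \emph{deadline}. Second, the surplus cannot jump upwards. A firm lying below a level whose deadline has passed can no longer recover, and may as well be closed at once. What remains is a single rising curve that the firm must stay above.

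\subsection{Related literature}

\textbf{Bankruptcy procedures.} Grace periods appear in the Chapter~11 model of \citet{BCS} and in Parisian ruin \citep{DW}. \citet{LLTZ} use three levels, at which a firm is liquidated, enters rehabilitation and is discharged. We adopt that structure. These papers evaluate rules of a prescribed form, while we optimise over all stopping rules within an episode of distress.

\textbf{Dividends under reduced-form liquidation.} The Omega model is due to \citet{AGS}. Besides \citet{AWZ}, recent work includes \citet{BER}, who allow dividends during distress, and \citet{XLXP}, who allow voluntary liquidation. In these papers the liquidation mechanism is given and the shareholders optimise. Our treatment of the shareholders' response uses the standard argument of \citet{SLG}.

\textbf{Skorokhod embedding.} Our main tool comes from \citet{Root}, who showed that a centred law with finite variance can be embedded in Brownian motion by giving each level a deadline. \citet{Loynes} studied uniqueness and convergence of such rules. \citet{Rost76} extended them to Markov processes and proved that, among embeddings of a given law, they maximise expected occupation up to every date. See \citet{Dinges} for discrete time, and \citet{CW} and \citet{GOZ} for free boundary characterisations.

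Proposition~\ref{prop:root} below is the Root--Rost theorem together with its counterpart for the time of absorption at a boundary. We prove it for completeness and claim no novelty for the embedding. Root's deadlines need not be monotone in the level, and his theorem takes the terminal law as given. Here that law is also chosen, and we identify all the undominated choices. To our knowledge this characterisation is new, as are the results on the firm that follow it.

\subsection{Statement of contributions}

Except in the upper bound of Theorem~\ref{thm:two}, the rules we compare start afresh in each episode. The firm does not control its surplus during an episode.

\textbf{All efficient procedures.} Judged by speed of recovery and expected time at each level of distress, a procedure is efficient if and only if it is a recovery plan. Every other procedure is strictly dominated by a plan (Theorem~\ref{thm:complete}). The result involves no discount rate, cost function or monotonicity of coefficients. It holds for every Markov surplus without upward jumps that satisfies conditions (H0)--(H3) below.

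\textbf{A Pareto improvement with optimising shareholders.} In the diffusion model with growth condition \eqref{growth}, any regime can be replaced by deterministic deadlines and a dividend restriction, without changing the expected survival time or the law of the surplus at liquidation. The lifetime decreases in convex order and shareholder value does not fall (Theorem~\ref{thm:pareto}). Under a monotonicity and positivity condition on the creditors' loss, recovery plans dominate all other procedures in value, survival and loss rate (Theorem~\ref{thm:three}).

\textbf{The cost of reduced-form liquidation.} In the same model the gain in value is strict for every non-zero hazard, provided the dividend barrier exceeds the distress level (Corollary~\ref{cor:omega}). For a fixed barrier, no rule that protects creditors equally well can more than double the value, even if it remembers past episodes. The factor two is sharp (Theorem~\ref{thm:two}).

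\subsection{Paper structure}

Section~\ref{formulation} sets out the model. Section~\ref{efficient} characterises the efficient procedures. Section~\ref{value} turns to shareholder value and survival, and Section~\ref{reduced} to the reduced-form case. Section~\ref{illustrations} gives two examples and Section~\ref{conclusion} concludes. The proofs are in the Appendix.

\section{Mathematical formulation}\label{formulation}

Fix levels $a_0<a_d<a_c\le a_s$, called the \emph{liquidation}, \emph{distress}, \emph{discharge} and \emph{solvency} levels. The surplus is a weak solution of
\begin{equation}
dR_t=\mu(R_t)\,dt+\sigma(R_t)\,dW_t-dD_t,\qquad R_{0-}=x\ge a_d .
\end{equation}
The coefficients are Lipschitz on each of finitely many intervals that partition $[a_0,\infty)$, one of which contains $[a_s,\infty)$. On compact sets $\sigma$ is bounded away from zero. As in \citet{AWZ}, the discount rate $\delta>0$ satisfies
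\begin{equation}\label{growth}
\operatorname*{ess\,sup}_{x\ge a_s}\mu'(x)<\delta .
\end{equation}
The functions $\mu$ and $\sigma$ stay fixed when the regulator raises $a_s$. We write $\A f=\frac12\sigma^2f''+\mu f'$, and $s$ for the scale function with $s(a_d)=0$ and $s'(a_d)=1$. An admissible dividend strategy $D$ is adapted, non-decreasing and c\`adl\`ag, with $D_{0-}=0$. It pays only when the surplus is at least $a_s$, and never takes the surplus below $a_s$.

\emph{Proceedings} open when the surplus of a firm not already in proceedings reaches $a_d$. They end when the firm is liquidated, or when it reaches $a_c$ and is discharged. Let $X$ be the uncontrolled diffusion started at $a_d$ and stopped at its exit time $\zeta$ from $I=(a_0,a_c)$. Its time parameter is the time since proceedings opened.

\begin{definition}
A \emph{procedure} is a stopping time $\tau\le\zeta$ of the augmented filtration generated by $X$ and an independent uniform variable. The firm \emph{recovers} if $X_\tau=a_c$, and is liquidated at $\tau$ otherwise. A \emph{regime} is a pair $(\tau,a_s)$. The same procedure is applied in every episode, with a new uniform variable drawn when the episode opens.
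\end{definition}

Hard thresholds, fixed and random grace periods, random audits and Parisian rules at the level $a_d$ are all procedures. So is reduced-form liquidation (Section~\ref{reduced}). The \emph{recovery curve} and the \emph{exposure} of a procedure are
\begin{equation}
F_\tau(t)=\PP(\tau\le t,\ X_\tau=a_c),\qquad G_\tau(A)=\E\int_0^\tau\one_A(X_t)\,dt,\quad A\subset I .
\end{equation}
The exposure determines every expected running cost of distress. We also put
\[
p_\tau=\PP(X_\tau<a_c),\qquad
\varphi_\tau=\E[e^{-\delta\tau};X_\tau=a_c]=\int_0^\infty\delta e^{-\delta t}F_\tau(t)\,dt .
\]

\begin{definition}\label{def:dom}
A procedure $\tau'$ \emph{dominates} $\tau$ if $F_{\tau'}(t)\ge F_\tau(t)$ for all $t$ and $G_{\tau'}\le G_\tau$ as measures. It does so \emph{strictly} if, in addition, $(F_{\tau'},G_{\tau'})\ne(F_\tau,G_\tau)$. A procedure is \emph{efficient} if none strictly dominates it.
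\end{definition}

\begin{definition}
A \emph{recovery plan} is a procedure of the form
\[
\tau_\alpha=\zeta\wedge\inf\{t\ge0:X_t\le\alpha(t)\},
\]
where $\alpha:[0,\infty)\to[a_0,a_c]$ is deterministic, non-decreasing and right-continuous.
\end{definition}

Let $T^D$ be the liquidation time under a strategy $D$. Shareholder value and expected survival time are
\begin{equation}
V(x)=\sup_D\E_x\int_0^{T^D}e^{-\delta t}\,dD_t,\qquad m(x)=\E_x[T],
\end{equation}
where $T$ is the liquidation time under the optimal strategy of Lemma~\ref{lem:response}. We describe the creditors' outcome by the law of $R_T$.

\section{Efficient procedures}\label{efficient}

In this section $X$ need not be a diffusion, and $X_0$ may have any law on $I$. We assume only the following.
\begin{itemize}
\item[(H0)] $X$ is a Hunt process (strong Markov, c\`adl\`ag and quasi-left-continuous) without upward jumps. It is stopped at its exit time $\zeta$ from $I$, and $\sup_{x\in I}\E_x\zeta<\infty$.
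\item[(H1)] $\PP_x(X_t=y)=0$ for all $t>0$ and $x,y\in I$.
\item[(H2)] Started at $x\in I$, the process a.s.\ enters both $(-\infty,x)$ and $(x,\infty)$ immediately.
\item[(H3)] For $x\in I$ and $\varepsilon>0$, the process started at $x$ has a positive probability of reaching $a_c$ by time $\varepsilon$ without going below $x-\varepsilon$.
\end{itemize}
The diffusion of Section~\ref{formulation} satisfies these conditions. It has transition densities, and $s(X)$ is a Brownian motion run on a clock whose rate is bounded above and away from zero. The conditions continue to hold if downward jumps are added at a bounded rate.

For bounded $f$, put $Uf(x)=\E_x\int_0^\zeta f(X_t)\,dt$. The strong Markov property gives
\begin{equation}\label{dynkin}
\int f\,dG_\tau=\E\,Uf(X_0)-\E\,Uf(X_\tau).
\end{equation}
Thus the law of $X_\tau$ determines $G_\tau$, and in particular $\E\tau=G_\tau(I)$.

\begin{definition}
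A \emph{deadline set} (or Root barrier) is a closed set $B\subset[0,\infty]\times[a_0,a_c]$ that contains $[0,\infty]\times\{a_0\}$ and satisfies $(t',x)\in B$ whenever $(t,x)\in B$ and $t'\ge t$. Its procedure and its \emph{envelope} are
\[
\tau_B=\zeta\wedge\inf\{t\ge0:(t,X_t)\in B\},\qquad
\alpha(t)=\lim_{u\downarrow t}\,\sup\{x<a_c:(u,x)\in B\}.
\]
\end{definition}

A recovery plan $\tau_\alpha$ is the procedure of the closed region under the graph of $\alpha$, and that region has envelope $\alpha$. The first step replaces an arbitrary procedure by deadlines.

\begin{proposition}\label{prop:root}
For every procedure $\tau$ there is a deadline set $B$ such that $X_{\tau_B}$ has the law of $X_\tau$ and, for all $t\ge0$,
\[
F_{\tau_B}(t)\ge F_\tau(t),\qquad \E[\tau_B\wedge t]\ge\E[\tau\wedge t].
\]
If $y\in[a_0,a_c]$ and $\PP(y<X_\tau<a_c)=0$, then $B$ can be taken inside $[0,\infty]\times[a_0,y]$.
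\end{proposition}

The second step closes the firms that can no longer recover.

\begin{lemma}\label{lem:envelope}
Let $B$ have envelope $\alpha$. Then $\tau_\alpha\le\tau_B$, and the same paths recover under both procedures. Moreover, $X_t<\alpha(\tau_\alpha)$ for $\tau_\alpha\le t<\tau_B$.
\end{lemma}

The third step shows that nothing more can be gained, and describes the case of equality.

\begin{lemma}\label{lem:rigid}
Let $B$ have envelope $\alpha$, and let $\tau$ be a procedure with $G_\tau\le G_{\tau_B}$. Then $F_\tau\le F_{\tau_B}$. If $F_\tau=F_{\tau_B}$, then almost surely $\tau\ge\tau_\alpha$ and the same paths recover under $\tau$ and $\tau_\alpha$.
\end{lemma}

We can now describe all efficient procedures.

\begin{theorem}\label{thm:complete}
Assume (H0)--(H3).
\begin{itemize}
\item[(i)] Every procedure is dominated by a recovery plan with the same probability of liquidation.
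\item[(ii)] A procedure that dominates a recovery plan is a.s.\ equal to it.
\end{itemize}
Consequently, a procedure is efficient if and only if it is a.s.\ equal to a recovery plan, and every other procedure is strictly dominated by a recovery plan.
\end{theorem}

In the language of decision theory, the recovery plans form the minimal complete class.

\begin{remark}
A hard threshold is efficient, since it corresponds to a constant $\alpha$. A fixed grace period with a hard floor is also efficient, since it corresponds to a single jump of $\alpha$ up to $a_c$. An independent exponential grace period is not efficient, because it is not a function of the path. If the law permits liquidation only at or below $a_d$, the theorem holds within that class, with plans $\alpha\le a_d$. This follows from the last part of Proposition~\ref{prop:root}.
\end{remark}

The proof of part (i) constructs the plan as follows.

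\noindent\textbf{Step 1.} On a fine grid of levels, compute how often, on average, the given procedure lets a firm continue from each level. This is the budget of that level.

\noindent\textbf{Step 2.} Let every firm continue from each level until the date at which its budget is used up. That date is the deadline of the level.

\noindent\textbf{Step 3.} Refine the grid, take a limit point $B$ of the deadline sets, and form its envelope.

\section{Shareholder value and expected survival time}\label{value}

We return to the diffusion model of Section~\ref{formulation}. Shareholders react to a change of procedure, so we first find their optimal strategy. Let $D^b$ be the barrier strategy at $b$. Given a procedure $\tau$, let $g$ be the $C^1$ solution of
\[
\A g=\delta g\quad\text{on }[a_d,\infty),\qquad g(a_d)=\varphi_\tau,\qquad g(a_c)=1 .
\]

\begin{lemma}\label{lem:response}
Under the regime $(\tau,a_s)$, the level $b^*=\inf\{b\ge a_s:\delta g(b)\ge\mu(b)g'(b)\}$ is finite, the strategy $D^{b^*}$ is optimal, and
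\[
V(x)=\frac{g(x\wedge b^*)}{g'(b^*)}+(x-b^*)^+,\qquad x\ge a_d .
\]
For fixed $a_s$, the value is non-decreasing in $\varphi_\tau$. If $\varphi_{\tau'}\ge\varphi_\tau$, the regime $(\tau',b^*)$ has the same optimal barrier $b^*$.
\end{lemma}

Under $D^b$, let $S$ be the hitting time of $a_d$, and put
\begin{equation}\label{solvent}
v_0(x)=\E_x\int_0^Se^{-\delta t}\,dD^b_t,\qquad \psi(x)=\E_xe^{-\delta S},\qquad u(x)=\E_xS .
\end{equation}
These functions do not depend on the procedure. Since $p_\tau\ge\PP(X_\zeta=a_0)>0$, the number of episodes is geometric. With $b=b^*$, renewal at each discharge gives
\begin{equation}\label{renewal}
V(x)=v_0(x)+\psi(x)\,\frac{\varphi_\tau\,v_0(a_c)}{1-\varphi_\tau\psi(a_c)},\qquad
m(x)=u(x)-u(a_c)+\frac{u(a_c)+\E\tau}{p_\tau}.
\end{equation}
The law of $R_T$ is that of $X_\tau$ given $X_\tau<a_c$. Conversely, the martingale identity
\begin{equation}\label{pfromlaw}
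(1-p_\tau)\,s(a_c)+p_\tau\,\E\,s(R_T)=0
\end{equation}
recovers $p_\tau$, and hence the law of $X_\tau$, from the law of $R_T$. By \eqref{dynkin}, the creditors' outcome and the barrier therefore determine the expected survival time. They do not determine shareholder value, which leaves room for improvement.

\begin{theorem}\label{thm:pareto}
Let $(\tau,a_s)$ be a regime with optimal barrier $b^*$, and let $B$ be given by Proposition~\ref{prop:root}. Denote the quantities of the regime $(\tau_B,b^*)$ by a tilde. Its optimal barrier is again $b^*$, and the following hold for every $x\ge a_d$.
\begin{itemize}
\item[(i)] The surplus at liquidation has the same law under both regimes.
\item[(ii)] $\widetilde m(x)=m(x)$, and $\widetilde T$ is smaller than $T$ in convex order.
\item[(iii)] The two firms can be coupled so that they pay the same dividends, with each payment made no later under the new regime. In particular, $\widetilde V(x)\ge V(x)$.
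\item[(iv)] $\widetilde V(x)>V(x)$, unless the paths that recover under $\tau$ are a.s.\ those that recover under some recovery plan.
\item[(v)] No regime with solvency level $b^*$ and the same law of the surplus at liquidation has a value greater than $\widetilde V(x)$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:both}
Both instruments are needed. Suppose that the gain is strict and that $b^*>a_s$. If the solvency level is left at $a_s$, shareholders respond to the deadlines with a strictly lower barrier (see the proof of Lemma~\ref{lem:response}), and the expected survival time falls. This is the complementarity between forbearance and dividend restrictions that \citet{AWZ} observe numerically.
\end{remark}

Passing from $B$ to its envelope removes time spent by firms that cannot recover. That time counts towards $m$, so Theorem~\ref{thm:complete} does not yet show that plans are best when stability is measured by $m$. We now give a condition under which they are. Let $\ell(y)$ be the creditors' loss on liquidation at surplus $y$, and define the \emph{loss rate}
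\[
\lambda=\E\,\ell(R_T)\big/m(a_c).
\]
This is the long-run loss per unit of time if each failed firm is replaced by a new one with surplus $a_c$.

\begin{theorem}\label{thm:three}
Suppose that $\ell\in C^2[a_0,a_c]$, that $\ell(a_c)>0$ and that $\A\ell$ is non-increasing on $I$. For every regime $(\tau,a_s)$, with optimal barrier $b^*$, there is a recovery plan $\tau_\alpha$ such that the regime $(\tau_\alpha,b^*)$ satisfies
\[
\widetilde V(x)\ge V(x),\qquad\widetilde m(x)\ge m(x),\qquad\widetilde\lambda\le\lambda\qquad\text{for all }x\ge a_d .
\]
At least one of the three inequalities is strict unless $\tau$ is itself a.s.\ a recovery plan.
\end{theorem}

For $\ell(y)=K-y$ with $K>a_c$, the loss is the deficit below $a_d$ plus a fixed cost $K-a_d$. The condition on $\A\ell$ then says that $\mu$ is non-decreasing on $I$, as it is in all the examples of \citet{AWZ}.

\section{The reduced-form case}\label{reduced}

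Let $\omega\ge0$ be a locally bounded Borel function on $(a_0,\infty)$ that vanishes on $[a_d,\infty)$. Let $\mathbf e$ be an independent unit exponential variable. By lack of memory, liquidation at rate $\omega(R_t)$ is the procedure
\[
\tau^\omega=\zeta\wedge\inf\Big\{t\ge0:\int_0^t\omega(X_v)\,dv\ge\mathbf e\Big\},
\]
whichever discharge level is chosen. Every regime of \citet{AWZ} with $b^*>a_d$ therefore fits our model. If $a_s=a_d$, one first raises $a_s$ to $b^*$, which changes nothing, and then chooses $a_c\in(a_d,b^*]$.

Given a path of $X$ that ends at $a_c$, the firm recovers with probability $\exp(-\int_0^\zeta\omega(X_v)\,dv)$. Unless $\omega=0$ almost everywhere, this lies strictly between $0$ and $1$ with positive probability. Recovery is then not a function of the path, and Theorem~\ref{thm:pareto}(iv) applies.

\begin{corollary}\label{cor:omega}
Consider a reduced-form regime with $b^*>a_d$, in which $\omega$ is not almost everywhere zero. Deterministic deadlines, combined with the solvency level $b^*$, give the same expected survival time, the same law of the surplus at liquidation, and strictly greater shareholder value at every $x\ge a_d$.
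\end{corollary}

In particular, the combined design of \citet{AWZ} can itself be strictly improved. The gain has a universal limit, even for rules that use the entire life of the firm.

\begin{theorem}\label{thm:two}
Fix $b>a_d$ and $x\ge a_d$, and let $R$ be the surplus under $D^b$. Let $T$ be the reduced-form liquidation time. Let $T'$ be any stopping time, possibly randomised, that is no later than the hitting time of $a_0$ and for which $R_{T'}$ is stochastically at least as large as $R_T$. Then
\begin{equation}\label{two}
\E_x\int_0^{T'}e^{-\delta t}\,dD^b_t\le 2\,\E_x\int_0^{T}e^{-\delta t}\,dD^b_t .
\end{equation}
No smaller constant is valid for all models of Section~\ref{formulation}. This remains so if $\omega$ is constant on $(a_0,a_d)$, $b$ is the optimal barrier, and $T'$ comes from the deadlines of Theorem~\ref{thm:pareto}.
\end{theorem}

\section{Illustrations}\label{illustrations}

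\subsection{Example 1: a square-root recovery plan}

A simple objective can select a plan that is neither a hard threshold nor a grace period. Let $\mu=0$ and $\sigma=1$ on $I$. Choose $d,z_0>0$ with $a_0\le a_c-z_0\sqrt d<a_d$, and put
\[
\alpha(t)=a_c-z_0\sqrt{(d-t)^+}.
\]
This plan minimises the mean time to recovery among all procedures with $p_\tau=p_{\tau_\alpha}$ and $\E\tau\le\E\tau_\alpha$.

To see this we use Brownian scaling, as in \citet{Shepp}. Let $f$ solve $f''+zf'-2f=0$ with $f(z_0)=1$ and $f'(z_0)=0$. The equation shows that $f$ is convex and strictly decreasing on $[0,z_0]$. Set $w=f-1$ on $[0,z_0]$ and $w=0$ beyond $z_0$. Define
\[
H(t,x)=(d-t)\,w\Big(\frac{a_c-x}{\sqrt{d-t}}\Big)\quad\text{for }t<d,\qquad H(t,x)=0\quad\text{for }t\ge d .
\]
Then $H$ is continuous and non-negative. For $t<d$ it is $C^1$, and $H_t+\frac12H_{xx}$ equals $1$ above the curve and $0$ below it. By It\^o's formula, every procedure satisfies
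\[
w(0)\,\E[d-\tau;X_\tau=a_c]-\E\tau\le\E[H(\tau,X_\tau)-\tau]\le H(0,a_d),
\]
with equality throughout for $\tau_\alpha$. Since $w(0)>0$, the claim follows.

\subsection{Example 2: deadlines that almost double shareholder value}\label{ex:two}

Let $n\ge3$ and $0<\varepsilon<1$. Take $a_0=-n$, $a_d=0$, $a_c=a_s=n$ and $\mu=0$, with
\begin{equation}\label{example}
\frac{2}{\sigma^2(y)}=\varepsilon^2+\Big(1-\frac{|y|}{\varepsilon}\Big)^++\frac{(y-1)^+\wedge1}{\varepsilon},
\qquad
\omega=\frac{2}{\varepsilon}\Big(1-\frac2n\Big)\quad\text{on }(-n,0).
\end{equation}
For small $\varepsilon$ the surplus moves slowly above the level $1$. A firm that returns to $0$ from there is too late to add much to the initial value, yet the hazard treats it like a firm whose proceedings have just opened. Deadlines concentrate the liquidations on the late firms. The proof of Theorem~\ref{thm:two} shows that
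\begin{equation}\label{ratio}
\liminf_{\varepsilon\downarrow0}\frac{\widetilde V(0)}{V(0)}\ge\frac{2n-1}{n+1}.
\end{equation}
The example is built to be extreme, and does not indicate the size of the gain in a calibrated model.

\section{Conclusion}\label{conclusion}

Among rules that start afresh in each episode, the efficient way to resolve distress is to require the firm to stay above a deterministic, non-decreasing path. A liquidation hazard may describe observed practice, but it is not an efficient design. In the diffusion model, deadlines and a dividend restriction give shareholders more, while preserving the expected survival time and the creditors' loss distribution. For a given barrier the gain is at most a factor of two.

Several cases are not covered. We have not discounted the creditors' losses, and the joint law of $(T,R_T)$ may change under Theorem~\ref{thm:pareto}. With jumps we have characterised the efficient procedures, but not the shareholders' response. Rules that remember earlier episodes enter only through Theorem~\ref{thm:two}. Finally, a firm that can choose its volatility might gamble as a deadline approaches. The efficient design in that setting remains open.

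\appendix
\section{Proofs}

Since $X$ has no upward jumps, a path that moves from one level to a higher one visits every level in between, and first reaches them in increasing order. We use this throughout.

A \emph{grid} is a finite set $\Gamma\subset I$ that contains no atom of the law of $X_0$. Its \emph{counted visits} are the times
\[
\theta_0=\zeta\wedge\inf\{t\ge0:X_t\in\Gamma\},\qquad
\theta_{k+1}=\zeta\wedge\inf\{t>\theta_k:X_t\in\Gamma\setminus\{X_{\theta_k}\}\}.
\]
Paths are c\`adl\`ag and $\zeta<\infty$, so $\theta_k=\zeta$ for all large $k$. Fix grids $\Gamma_n$ whose mesh in $I$ tends to zero.

Deadline sets form a closed family of compact subsets of $[0,\infty]\times[a_0,a_c]$. Every sequence of them therefore has a subsequence that converges to a deadline set in the Hausdorff metric. The next lemma adapts the convergence argument of \citet{Root} and \citet{Loynes}.

\begin{lemma}\label{lem:conv}
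Let $B_n\to B$ be deadline sets. Suppose that either
\begin{itemize}
\item[(a)] $\eta_n=\tau_{B_n}$; or
\item[(b)] $B_n\subset[0,\infty]\times(\Gamma_n\cup\{a_0\})$, and $\eta_n$ is the first counted visit $\theta_k$ of $\Gamma_n$ with $\theta_k=\zeta$ or $(\theta_k,X_{\theta_k})\in B_n$.
\end{itemize}
Then $(\eta_n,X_{\eta_n})\to(\tau_B,X_{\tau_B})$ almost surely.
\end{lemma}

\pf{Lemma \ref{lem:conv}}
The stopping times $\inf_{k\ge n}\eta_k$ increase to $\eta=\liminf_n\eta_n$. If they all lie strictly below $\eta$, quasi-left-continuity shows that $X$ is continuous at $\eta$. Otherwise $\eta_n\ge\eta$ for large $n$, and right-continuity applies. In both cases $X_{\eta_n}\to X_\eta$ along every subsequence on which $\eta_n\to\eta$. On $\{\eta<\zeta\}$ this gives $(\eta,X_\eta)\in B$. Hence $\eta\ge\tau_B$.

It remains to show that $\limsup_n\eta_n\le\tau_B$ on $\{\tau_B<\zeta\}$. Put $x=X_{\tau_B}\in I$, and choose $(t_n,x_n)\in B_n$ converging to $(\tau_B,x)$. Given $\varepsilon>0$, (H2) provides times $\tau_B<v_1<v_2<(\tau_B+\varepsilon)\wedge\zeta$ with $X_{v_1}<x<X_{v_2}$. For large $n$ we have $t_n<v_1$ and $X_{v_1}<x_n<X_{v_2}$, so the path meets $B_n$ at level $x_n$ during $[v_1,v_2]$. In case (b), for large $n$, it first passes the grid point just below $x_n$, so this visit is counted. Thus $\eta_n\le\tau_B+\varepsilon$ for large $n$. \epf

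\pf{Proposition \ref{prop:root}}
\emph{Step 1: bookkeeping on a grid.} Fix $\Gamma=\Gamma_n$, and consider a procedure $\eta$ that stops only at the times $\theta_k$. For $y\in\Gamma$, define the expected numbers of arrivals and of continuations up to time $t$ by
\[
N_y(t)=\sum_k\PP(\theta_k\le t,\,X_{\theta_k}=y,\,\eta\ge\theta_k),\qquad
M_y(t)=\sum_k\PP(\theta_k\le t,\,X_{\theta_k}=y,\,\eta>\theta_k).
\]
For $z\in\Gamma$ let $Q_{zy}(dv)=\PP_z(\theta_1\in dv,\,X_{\theta_1}=y)$. Let $Q$ be the $\Gamma\times\Gamma$ matrix of total masses. Since $\theta_k=\zeta$ eventually, $Q^k\to0$, and so $\sum_kQ^k$ converges. Hence $N_y$ is bounded. By (H1) and the choice of grid, $N_y$ is continuous and $N_y(0)=0$. The strong Markov property gives
\begin{align}
N_y(t)&=\PP(\theta_0\le t,\,X_{\theta_0}=y)+\sum_{z\in\Gamma}\int_{[0,t]}M_z(t-v)\,Q_{zy}(dv),\label{arrivals}\\
F_\eta(t)&=\PP(\theta_0\le t,\,X_{\theta_0}=a_c)+\sum_{z\in\Gamma}\int_{[0,t]}M_z(t-v)\,Q_{za_c}(dv),\label{recoveries}\\
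\E[\eta\wedge t]&=\E[\theta_0\wedge t]+\sum_{z\in\Gamma}\int_0^tM_z(t-v)\,\PP_z(\theta_1>v)\,dv.\label{durations}
\end{align}
The totals $M_z(\infty)$ determine the law of $X_\eta$. Indeed, its mass at $y\in\Gamma$ is $N_y(\infty)-M_y(\infty)$, and outside $I$ it equals $\PP(X_{\theta_0}\in\cdot)+\sum_zM_z(\infty)\PP_z(X_{\theta_1}\in\cdot)$.

\emph{Step 2: deadlines.} Let $\tau_n$ be the first $\theta_k$ with $\theta_k\ge\tau$. Write $\bar N_y$ and $\bar M_y$ for its arrivals and continuations, and define the budgets $\beta_y=\bar M_y(\infty)$. Given $r:\Gamma\to[0,\infty]$, consider the procedure that stops at the first $\theta_k$ with $\theta_k=\zeta$ or $\theta_k\ge r(X_{\theta_k})$. It satisfies $M_y(t)=N_y(t\wedge r(y))$.

Start with $r\equiv\infty$. Among the levels with $r(y)=\infty$, find one whose function $N_y$ is the first to reach $\beta_y$, say at time $t'$, and set $r(y)=t'$. This changes none of the functions $N_z$ on $[0,t']$. Repeat until no such level reaches its budget in finite time. There are at most $|\Gamma|$ steps, and the successive times $t'$ are non-decreasing. The resulting procedure $\eta_n$ therefore satisfies
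\[
M_y(t)=N_y(t)\wedge\beta_y,\qquad y\in\Gamma,\ t\ge0 .
\]

\emph{Step 3: comparison.} Put $\Delta_y=\sup_t(\bar M_y(t)-M_y(t))^+$. Since $\bar M_y\le\bar N_y\wedge\beta_y$, equation \eqref{arrivals} gives
\[
\Delta_y\le\sup_t\big(\bar N_y(t)-N_y(t)\big)^+\le\sum_z\Delta_zQ_{zy}.
\]
Iterating, $\Delta\le\Delta Q^k\to0$. Thus $M_y\ge\bar M_y$, and so $M_y(\infty)=\beta_y$. By Step 1, $X_{\eta_n}$ and $X_{\tau_n}$ have the same law. By \eqref{recoveries}, \eqref{durations} and $\tau_n\ge\tau$,
\begin{equation}\label{gridineq}
F_{\eta_n}\ge F_{\tau_n}\ge F_\tau,\qquad\E[\eta_n\wedge t]\ge\E[\tau_n\wedge t]\ge\E[\tau\wedge t].
\end{equation}

\emph{Step 4: the limit.} On $\{\tau<\zeta\}$, by (H2), the path crosses some interval upwards within any given time after $\tau$. For large $n$ that interval contains two points of $\Gamma_n$, and so a counted visit occurs. Hence $\tau_n\to\tau$ from the right, and $X_{\tau_n}\to X_\tau$.

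Let $B_n$ be the union of $[0,\infty]\times\{a_0\}$ and the sets $[r(y),\infty]\times\{y\}$, $y\in\Gamma_n$. Pass to a subsequence with $B_n\to B$. By Lemma~\ref{lem:conv}, $X_{\tau_B}$ has the law of $X_\tau$. The set $[0,t]\times\{a_c\}$ is closed, so $F_{\tau_B}(t)\ge\limsup_nF_{\eta_n}(t)$. Both inequalities of the proposition now follow from \eqref{gridineq}, the second by bounded convergence.

Finally, if $\PP(y<X_\tau<a_c)=0$, then $X_{\tau_B}\le y$ a.s.\ on $\{\tau_B<\zeta\}$. Deleting the part of $B$ above $y$ then leaves $\tau_B$ a.s.\ unchanged. \epf

\pf{Lemma \ref{lem:envelope}}
If $(t,x)\in B$ and $x<a_c$, then $x\le\alpha(t)$. Hence $\tau_\alpha\le\tau_B$, and all the claims are clear when $\tau_\alpha=\zeta$. Suppose that $\tau_\alpha<\zeta$, and put $y=\alpha(\tau_\alpha)\ge X_{\tau_\alpha}$. We must show that the path stays below $y$ on $[\tau_\alpha,\tau_B)$ and does not recover under $\tau_B$.

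If $y<a_c$, then $(\tau_\alpha,y)\in B$ because $B$ is closed. So $\tau_B$ occurs no later than the first visit to $y$ from time $\tau_\alpha$ on, and the path cannot rise above $y$ without such a visit.

If $y=a_c$, the bound on the path is trivial. Take $v\in(\tau_\alpha,\zeta)$. By the definition of the envelope there is $x\in(X_v,a_c)$ with $(v,x)\in B$. The path cannot reach $a_c$ without first visiting $x$ after time $v$. \epf

\pf{Lemma \ref{lem:rigid}}
The argument is a pathwise form of the dual construction of \citet{CW}. Fix $t\ge0$. Let $C=\{\zeta\le t,\,X_\zeta=a_c\}$ and, for $r\ge0$,
\[
E_r=\big\{X_\zeta=a_c\ \text{ and }\ (t-\zeta+v,X_v)\in B\text{ for some }v\in(r,\zeta)\big\}.
\]
In words, shift the path so that it reaches $a_c$ exactly at time $t$; then $E_r$ says that the part of the path after $r$ meets $B$. The event $E_r$ is the event $E_0$ for the path $X_{r+\cdot}$. It is contained in $\{r<\zeta\}$, and it increases to $E_0$ as $r\downarrow0$. Put $h(x)=\PP_x(E_0)$ on $I$ and $h=0$ elsewhere.

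For any procedure $\eta$, the events $C\cap\{\eta=\zeta\}$ and $E_\eta$ are disjoint subsets of $C\cup E_0$. Let $Z_\eta(t)$ be the rest of $C\cup E_0$. By the strong Markov property,
\begin{equation}\label{identity}
F_\eta(t)+\E\,h(X_\eta)+\PP(Z_\eta(t))=\PP(C\cup E_0).
\end{equation}

\emph{The event $Z_{\tau_B}(t)$ is null.} On $\{\tau_B<\zeta\}$, by (H2), the path a.s.\ returns to the level $X_{\tau_B}$ at some time $v'\in(\tau_B,\zeta)$. Consider first a path in $C$ with $\tau_B<\zeta$. Then $t-\zeta+v'\ge\tau_B$, so $v'$ shows that $E_{\tau_B}$ occurs. Consider next a path in $E_0\setminus C$, and let $v$ be as in the definition of $E_0$. Here $\zeta>t$, so $(v,X_v)\in B$ and $v\ge\tau_B$. If $v>\tau_B$, then $E_{\tau_B}$ occurs. If $v=\tau_B$, it also occurs, since $v$ may be replaced by $v'$.

\emph{We have $\E\,h(X_\tau)\ge\E\,h(X_{\tau_B})$.} The function $h_r(x)=\E_xh(X_r)=\PP_x(E_r)$ increases to $h(x)$ as $r\downarrow0$, and tends to $0$ as $r\to\infty$. Hence $f_r=(h-h_r)/r$ is non-negative, and $Uf_r=r^{-1}\int_0^rh_v\,dv\to h$ boundedly as $r\downarrow0$. Apply \eqref{dynkin} to $f_r$, use $G_\tau\le G_{\tau_B}$, and let $r\downarrow0$.

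Comparing \eqref{identity} for $\tau$ and for $\tau_B$ now gives
\[
F_{\tau_B}(t)-F_\tau(t)\ge\PP(Z_\tau(t))\ge0 .
\]

\emph{The case of equality.} Suppose that $F_\tau=F_{\tau_B}$. Then the union of the events $Z_\tau(t)$ over rational $t$ is null. Assume that $\PP(\tau<\tau_\alpha)>0$. Since $\alpha$ is right-continuous, there is $\varepsilon>0$ for which
\[
\{\tau<\zeta,\ X_\tau-\varepsilon>\alpha(\tau+2\varepsilon)\}
\]
has positive probability. By (H3), so has the part of this event on which $X_\zeta=a_c$, $\zeta\le\tau+\varepsilon$ and $X\ge X_\tau-\varepsilon$ on $[\tau,\zeta]$. Take such a path and a rational $t\in(\zeta,\zeta+\varepsilon)$. For $v\in(\tau,\zeta)$ we have
\[
\alpha(t-\zeta+v)\le\alpha(\tau+2\varepsilon)<X_v<a_c,
\]
so $(t-\zeta+v,X_v)\notin B$. The path therefore lies in $Z_\tau(t)$, a contradiction. Hence $\tau\ge\tau_\alpha$ a.s.

It follows that every path that recovers under $\tau_\alpha$ recovers under $\tau$. The two recovery probabilities are equal by Lemma~\ref{lem:envelope}, so the two events a.s.\ coincide. \epf

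\pf{Theorem \ref{thm:complete}}
(i) Take $B$ from Proposition~\ref{prop:root}, with envelope $\alpha$. By Lemma~\ref{lem:envelope} and \eqref{dynkin},
\[
F_{\tau_\alpha}=F_{\tau_B}\ge F_\tau,\qquad G_{\tau_\alpha}\le G_{\tau_B}=G_\tau,\qquad p_{\tau_\alpha}=p_{\tau_B}=p_\tau .
\]
(ii) Let $\tau$ dominate $\tau_\alpha$. Apply Lemma~\ref{lem:rigid} to the region under the graph of $\alpha$. It gives $F_\tau=F_{\tau_\alpha}$, and then $\tau\ge\tau_\alpha$. Since $\E\tau=G_\tau(I)\le G_{\tau_\alpha}(I)=\E\tau_\alpha<\infty$, we obtain $\tau=\tau_\alpha$ a.s.

By (ii), plans are efficient. If $\tau$ is not a plan, the domination in (i) is strict, for otherwise $\tau$ would dominate $\tau_\alpha$ and contradict (ii). \epf

\pf{Lemma \ref{lem:response}}
We have $0\le\varphi_\tau<1$. By the maximum principle $g>0$ on $(a_d,a_c]$, and by the mean value theorem $g'>0$ at some point of $(a_d,a_c)$. Since $(g'/s')'=2\delta g/(\sigma^2s')$, both $g$ and $g'$ are positive on $[a_c,\infty)$.

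On $[a_s,b^*)$ we have $\frac12\sigma^2g''=\delta g-\mu g'<0$. If $b^*$ were infinite, concavity would give $g(x)\ge(x-a_s)g'(x)$, and hence $\mu(x)>\delta(x-a_s)$ for all $x\ge a_s$. This contradicts \eqref{growth}.

Let $v$ be the proposed value function. It is non-negative and $C^1$, with $v'\ge1$ on $[a_s,\infty)$ and $\A v=\delta v$ below $b^*$. For $x>b^*$, the inequality $\delta v(b^*)\ge\mu(b^*)$ and \eqref{growth} give
\[
\A v(x)-\delta v(x)\le\mu(x)-\mu(b^*)-\delta(x-b^*)\le0 .
\]
Let $D$ be admissible, and let $S$ be the time at which proceedings first open. It\^o's formula, localisation and Fatou's lemma yield
\[
v(x)\ge\E_x\Big[\int_0^Se^{-\delta t}\,dD_t+e^{-\delta S}v(a_d)\Big],
\]
with equality for $D^{b^*}$. No dividends are paid during proceedings, and $v(a_d)=\varphi_\tau v(a_c)$. Iterating over the episodes shows that $v$ bounds the value of $D$. For $D^{b^*}$ every step is an equality, and the remainder after $k$ episodes is at most $\varphi_\tau^kv(a_c)\to0$. Hence $V=v$ and $D^{b^*}$ is optimal. The upper bound uses only $v(a_d)\ge\varphi_\tau v(a_c)$, so it also holds for every procedure with a smaller $\varphi$. This proves the monotonicity.

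If $\varphi_{\tau'}=\varphi_\tau$, the last claim is clear. Suppose that $\varphi_{\tau'}>\varphi_\tau$, and let $\hat g$ correspond to $\tau'$. The difference $\hat g-g$ is a solution that is positive on $[a_d,a_c)$ and zero at $a_c$, so its derivative at $a_c$ is negative. The Wronskian $\hat gg'-\hat g'g$ is therefore positive at $a_c$, and hence everywhere. It follows that
\[
\delta\,\frac{\hat g(b^*)}{\hat g'(b^*)}>\delta\,\frac{g(b^*)}{g'(b^*)}\ge\mu(b^*).
\]
So the optimal barrier of $(\tau',b^*)$ is $b^*$. If $b^*>a_s$, continuity also shows that the optimal barrier of $(\tau',a_s)$ is strictly below $b^*$, as stated in Remark~\ref{rem:both}. \epf

\pf{Theorem \ref{thm:pareto}}
Since $F_{\tau_B}\ge F_\tau$, we have $\varphi_{\tau_B}\ge\varphi_\tau$, and Lemma~\ref{lem:response} shows that the barrier is unchanged. The two procedures have the same terminal law, and so the same liquidation probability and mean duration. With \eqref{renewal}, this proves (i) and $\widetilde m=m$.

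Let $\tau_k$ be the duration of the $k$th episode. Put $\rho_k=\tau_k$ if it ends in recovery, and $\rho_k=\infty$ otherwise. Let $Y_k$ be the duration of the following phase outside proceedings. We take the episodes and these phases to be independent sequences of independent copies. The opening times satisfy $S_{k+1}=S_k+\rho_k+Y_k$, and
\[
T\wedge t=S_1\wedge t+\sum_{k\ge1}\Big[\tau_k\wedge(t-S_k)^++Y_k\wedge(t-S_k-\rho_k)^+\Big].
\]
Here $\tau_k$ is independent of $S_k$, and $Y_k$ is independent of $S_k+\rho_k$. Under the new regime each $\rho_k$ is stochastically smaller, and hence so are $S_k$ and $S_k+\rho_k$. Also $\E[\tau_B\wedge v]\ge\E[\tau\wedge v]$ for all $v$. Therefore $\E[\widetilde T\wedge t]\ge\E[T\wedge t]$ for all $t$. As the means are equal, this proves (ii).

For (iii), use the same phases outside proceedings for both firms, and couple the $\rho_k$ by quantiles so that $\widetilde\rho_k\le\rho_k$. The two variables are infinite with the same probability, and so on the same event. Both firms then go through the same dividend-paying phases, and each phase starts no later under the new regime.

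For (iv), the formula for $V(x)$ in \eqref{renewal} is strictly increasing in $\varphi_\tau$. Equality of the values thus forces $\varphi_{\tau_B}=\varphi_\tau$, and then $F_{\tau_B}=F_\tau$ by right-continuity. Lemma~\ref{lem:rigid} gives the conclusion.

For (v), let $\tau'$ be the competing procedure. By \eqref{pfromlaw} and \eqref{dynkin}, $G_{\tau'}=G_{\tau_B}$. Lemma~\ref{lem:rigid} gives $\varphi_{\tau'}\le\varphi_{\tau_B}$, and the monotonicity in Lemma~\ref{lem:response} applies. \epf

\pf{Theorem \ref{thm:three}}
Let $u_c=u(a_c)$, $m_c=m(a_c)$ and $\lambda$ be the values for the given regime. For a procedure $\eta$, define
\[
\Phi(\eta)=\Big(\varphi_\eta,\quad u_c+\E\eta-m_c\,p_\eta,\quad\lambda\,(u_c+\E\eta)-\E[\ell(X_\eta);X_\eta<a_c]\Big).
\]
By \eqref{renewal}, $\Phi(\tau)=(\varphi_\tau,0,0)$. Suppose that $\Phi(\eta)\ge\Phi(\tau)$ in every coordinate. Then $(\eta,b^*)$ has optimal barrier $b^*$ by Lemma~\ref{lem:response}. By \eqref{renewal} it satisfies the three required inequalities, each strictly if the corresponding coordinate is strictly larger.

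Call $\eta$ \emph{maximal} if $\Phi(\eta')\ge\Phi(\eta)$ implies $\Phi(\eta')=\Phi(\eta)$. It suffices to show that some maximal $\eta$ satisfies $\Phi(\eta)\ge\Phi(\tau)$, and that every maximal procedure is a recovery plan. The strictness claim then follows, since $\Phi(\eta)=\Phi(\tau)$ would make $\tau$ maximal.

\emph{Existence.} Among the procedures with $\Phi\ge\Phi(\tau)$, take a sequence along which the sum of the coordinates of $\Phi$ tends to its supremum. By Proposition~\ref{prop:root} we may take it to be $\tau_{B_n}$, and we may assume $B_n\to B$. Observe that
\begin{equation}\label{lossid}
-\E[\ell(X_\eta);X_\eta<a_c]=\ell(a_c)\,\PP(X_\eta=a_c)-\ell(a_d)-\E\int_0^\eta\A\ell(X_t)\,dt .
\end{equation}
So the indicator of the closed set $\{a_c\}$ enters each coordinate of $\Phi$ with a positive weight. By Lemma~\ref{lem:conv} and Fatou's lemma, $\Phi(\tau_B)\ge\limsup_n\Phi(\tau_{B_n})$ in every coordinate. Thus $\tau_B$ satisfies the constraints and attains the supremum, so it is maximal.

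\emph{Maximal procedures are plans.} Let $\eta^*$ be maximal. The range of $\Phi$ is convex, because procedures can be mixed at time zero. By separation, $\eta^*$ maximises $w\cdot\Phi$ for some non-zero $w=(w_0,w_1,w_2)\ge0$. By \eqref{lossid}, up to a constant, $w\cdot\Phi(\eta)$ equals
\begin{equation}\label{lagrange}
\E\Big[\big(w_0e^{-\delta\eta}+w_1m_c+w_2\ell(a_c)\big)\one_{\{X_\eta=a_c\}}+\int_0^\eta k(X_t)\,dt\Big],
\qquad k=w_1+w_2(\lambda-\A\ell).
\end{equation}
The reward for recovery is strictly positive, and $k$ is non-decreasing. Choose $y\in[a_0,a_c]$ with $k<0$ on $(a_0,y)$ and $k\ge0$ on $(y,a_c)$. Then $\PP(y<X_{\eta^*}<a_c)=0$. Otherwise, continuing on that event until the exit from $(y,a_c)$ would strictly increase \eqref{lagrange}.

Proposition~\ref{prop:root}, applied to $\eta^*$, therefore gives a deadline set $B'$ whose envelope satisfies $\alpha\le y$. We have $\Phi(\tau_{B'})\ge\Phi(\eta^*)$, so equality holds by maximality. In particular $F_{\tau_{B'}}=F_{\eta^*}$, and Lemma~\ref{lem:rigid} gives $\eta^*\ge\tau_\alpha$.

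The procedure $\tau_{B'}$ also maximises \eqref{lagrange}. By Lemma~\ref{lem:envelope}, $\tau_\alpha$ has the same recoveries, and $k(X_t)<0$ on $[\tau_\alpha,\tau_{B'})$. Hence $\tau_\alpha=\tau_{B'}$ a.s. Finally $\E\eta^*=\E\tau_{B'}=\E\tau_\alpha$, and so $\eta^*=\tau_\alpha$ a.s. \epf

\pf{Theorem \ref{thm:two}}
\emph{The bound.} Let $T_0$ be the hitting time of $a_0$, and let $L$ be one half of the semimartingale local time of $R$ at $a_d$. Take $v_0$ and $\psi$ from \eqref{solvent}, extend $v_0$ by zero below $a_d$, and put $\kappa=v_0'(a_d+)>0$. We have $\A v_0=\delta v_0$ on $(a_d,b)$ and $v_0'=1$ on $[b,\infty)$. Apply the It\^o--Tanaka formula to $e^{-\delta t}v_0(R_t)$ and to the negative part $s(R_t)^-$. For any stopping time $T'\le T_0$ we obtain
\begin{align}
\E_x\int_0^{T'}e^{-\delta t}\,dD^b_t&=v_0(x)+\kappa\,\E_x\int_0^{T'}e^{-\delta t}\,dL_t-\E_x\big[e^{-\delta T'}v_0(R_{T'})\big],\label{tanaka1}\\
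\E_xL_{T'}&=\E_x\,s(R_{T'})^- .\label{tanaka2}
\end{align}
For a function $q\ge0$ define
\[
J(q)=\E_{a_d}\int_0^{T_0}\exp\Big(-\int_0^tq(R_v)\,dv\Big)\,dL_t,\qquad j=J(\delta+\omega).
\]
Let $P'$ and $P$ be the expectations on the left and right of \eqref{two}. Since $R_T\le a_d$, and $\omega=0$ above $a_d$, equation \eqref{tanaka1} gives $P=v_0(x)+\kappa\psi(x)j$. The function $s^-$ is non-increasing, so \eqref{tanaka2} gives $\E_xL_{T'}\le\E_xL_T=J(\omega)$. Using also $T'\le T_0$, we obtain
\begin{equation}\label{upper}
P'\le v_0(x)+\kappa\min\{\psi(x)J(\delta),\,J(\omega)\}.
\end{equation}

Let $\mathbf n$ be the It\^o measure of excursions from $a_d$ associated with $L$. For an excursion $e$, put $\xi_q=\exp(-\int q(e_v)\,dv)$ if $e$ avoids $a_0$, and $\xi_q=0$ otherwise. The exponential formula gives $1/J(q)=\mathbf n(1-\xi_q)$. Since $\xi_{\delta+\omega}=\xi_\delta\xi_\omega$ and $1-\xi_\delta\xi_\omega\le(1-\xi_\delta)+(1-\xi_\omega)$,
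\begin{equation}\label{subadd}
\frac1j\le\frac1{J(\delta)}+\frac1{J(\omega)} .
\end{equation}

If $J(\delta)\le2j$, then \eqref{upper} gives $P'\le2P$ at once. Suppose that $J(\delta)>2j$, so that $J(\omega)\le2j$ by \eqref{subadd}. The value of the dividends paid until $T_0$ is $v_0(x)+\kappa\psi(x)J(\delta)$. It is at least the corresponding value $\kappa J(\delta)$ at $a_d$, because a firm started at $a_d$ pays nothing before it reaches $x\wedge b$. Hence $v_0(x)\ge2\kappa(1-\psi(x))j$, and
\[
P'\le v_0(x)+2\kappa j\le2v_0(x)+2\kappa\psi(x)j=2P .
\]

\emph{Sharpness.} It suffices to prove \eqref{ratio}. In the model \eqref{example} we have $\mu=0$, so $b^*=n$ by Lemma~\ref{lem:response}. Put $c=1-2/n$. For every $\varepsilon$, realise $R$ as a time change of one Brownian motion started at $0$ and reflected at $n$. Let $L^y$ be one half of its local time at $y$. At any given Brownian time, the corresponding integral $\int q(R_v)\,dv$ equals
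\[
\int q(y)\,\frac{2}{\sigma^2(y)}\,L^y\,dy .
\]
Let $\varepsilon\downarrow0$. For $q=\omega$ this expression tends to $cL^0$. For $q=\delta$ it tends to $0$ before the first visit to $1$, and to $\infty$ after that visit.

Let $\eta$ be the exit time from $(-n,1)$. The value of $L^0$ at that exit is exponential with rate $1+1/n$. Dominated convergence gives
\begin{equation}\label{limits}
j\to\frac1{c+1+1/n}=\frac n{2n-1},\qquad\E_0\int_0^\eta e^{-\delta t}\,dL_t\to\frac n{n+1}.
\end{equation}
At the exit from $(-n,n)$, the value of $L^0$ is exponential with mean $n/2$. By symmetry it is independent of the side of exit. Therefore
\[
\PP(X_{\tau^\omega}=-n)\to\frac12\cdot\frac1{1+cn/2}=\frac1n>\frac1{n+1}=\PP(X_\eta=-n).
\]
For small $\varepsilon$ it follows that $\E(y-X_\eta)^+\le\E(y-X_{\tau^\omega})^+$ for $y\le1$. For $y>1$ the same holds by Jensen's inequality, since both means are zero and $X_\eta\le1$. So $X_\eta$ is smaller than $X_{\tau^\omega}$ in convex order.

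We now use the embedding theorem of \citet{Rost71} in its one-dimensional form. If two laws on $[-n,n]$ are in convex order, a non-degenerate driftless diffusion absorbed at $\pm n$ and started with the smaller law can be stopped, at a possibly randomised time, with the larger law. Hence there is a procedure $\tau'\ge\eta$ such that $X_{\tau'}$ has the law of $X_{\tau^\omega}$.

This procedure liquidates only at or below $0$. By \eqref{tanaka1}, its value at $0$ is at least $\kappa\,\E_0\int_0^\eta e^{-\delta t}\,dL_t$. By Theorem~\ref{thm:pareto}(v), so is $\widetilde V(0)$. Since $V(0)=\kappa j$, the limits \eqref{limits} give \eqref{ratio}. Letting $n\to\infty$ completes the proof. \epf

\end{document}
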